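# Two Communicating Guardians Are the Smallest Deterministic Range-Only Team That Can Guarantee Impact on a Less Agile Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the smallest team of range-only guardians that can guarantee to hit a maneuvering target. All vehicles are point masses in dimension at least two, with hard acceleration bounds and no speed limit. Control laws are deterministic. Let $\mu$ be the ratio of the guardians' bound to the target's. For every $\mu>1$, two guardians that share exact ranges hit the target in finite time, from any initial state and with any prescribed relative velocity. Errors bounded by $\eta$ in the squared ranges cause a miss of $O(\sqrt\eta)$. In contrast, no finite team that starts out of contact, and in which each guardian observes only its own range, can guarantee a hit above a prescribed positive relative speed. This holds for every $\mu$, even with exact data and known initial states. For one guardian with exact ranges, starting at relative rest, the optimal miss distance at relative speed $V$ is of order $V^2/\mu^3$ when $\mu$ is large. If $\mu\le1.02$, a target starting at relative rest away from a single guardian can avoid contact forever and recede quadratically in time.

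## 1 Introduction

Range sensors are light and cheap, which makes them attractive for small aerial vehicles that must stop a hostile drone. One range, however, carries no direction. A guardian has to recover the direction from its own motion, using the same limited acceleration that it needs for the chase.

Existing range-only designs give sufficient conditions for success. One agent can circumnavigate a slowly drifting target [3], and a wheeled robot can follow a moving one [4]. In a discrete game with first-order players, one pursuer in the plane or two in space can capture an evader with less than half their speed [5].

The closest work is that of Liu et al. [1], see also [2]. They keep two guardians on opposite sides of a randomly accelerating target, an arrangement called anti-synchronization (AS). They subtract the squared ranges to obtain a linear observation, and prove mean-square bounds on the estimation and encirclement errors. Their experiment ends with a direct impact. Their analysis does not guarantee such an impact, impose a hard bound on the input, or treat an adversarial target. It also leaves open whether the second guardian and the communication link are needed.

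Limits on pursuit are known in other settings. Hit-to-kill conditions have been derived under perfect information [6], and evaders with first-order motion can exploit errors in position data [7, 8]. The obstruction found here is present even when the measurements have no error.

This paper settles the question of the minimal team for deterministic guardians with bounded acceleration and unrestricted speed. There are three contributions.

Firstly, two communicating guardians with *any* acceleration advantage hit every admissible target, with any prescribed relative velocity, when their ranges are exact. The guarantee is global and degrades continuously under bounded noise (Theorem 1).

Secondly, neither numbers nor agility can replace communication. If each guardian observes only its own range and starts away from the target, then no finite team can guarantee a hit above a given positive relative speed (Theorem 2). Together these results give a necessary and sufficient condition (Corollary 1).

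Finally, we quantify what one guardian with exact ranges can do from relative rest. With a small advantage it cannot even keep the weaker target at a bounded distance (Theorem 3). With a large advantage it can touch the target at zero relative speed, and its best miss distance at speed $V$ has the exact order $V^2/\mu^3$ (Theorem 4 and Corollary 2).

Several ingredients are borrowed. The AS arrangement and the differencing of squared ranges come from [1]. Imitating the evader, spending the surplus control on closing in, and following a guide are classical [9, 10]. The rotational ambiguity of range data is familiar from observability analysis [11]. Successive dodges on shrinking scales go back to Chernous'ko [12]. The main new step is to realize the rotational ambiguity within the target's acceleration bound, and to sustain it until a miss has become inevitable.

Section 2 states the model and the problem. Section 3 designs and analyzes the two-guardian law. Section 4 treats guardians without communication, and Section 5 concludes.

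*Notations:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $e_1,\dots,e_d$ is the standard basis of $\mathbb R^d$. Bounds on accelerations hold almost everywhere. A point *coasts* when its acceleration is zero.

## 2 System Model and Problem Formulation

### 2.1 System Model

Let $d\ge2$. The target position $x(t)\in\mathbb R^d$ and the guardian positions $p_i(t)\in\mathbb R^d$, $i=1,\dots,N$, have Lipschitz velocities and satisfy

$$\|\ddot x\|\le1,\qquad \|\ddot p_i\|\le\mu. \tag{1}$$

Such motions are called *admissible*. Model (1) is the continuous-time form of the point-mass model in [1], with hard bounds in place of a statistical description. The target's bound is normalized by the choice of units. Unless stated otherwise, $\mu\ge1$.

Define the relative position, relative velocity and range by

$$q_i=p_i-x,\qquad v_i=\dot q_i,\qquad \rho_i=\|q_i\|.$$

Since $\|\ddot q_i\|\le2\mu$, for $s\ge0$ we have

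$$\|v_i(t+s)-v_i(t)\|\le2\mu s,\qquad \|q_i(t+s)-q_i(t)-sv_i(t)\|\le\mu s^2. \tag{2}$$

**Definition 1.** An *$(r,V)$-strike* occurs if $\rho_i(t)\le r$ and $\|v_i(t)\|\ge V$ for some $i$ and $t$. A team *guarantees* it if it occurs for every admissible target motion.

### 2.2 Problem Formulation

**Assumption 1.** The guardians have a common clock and frame, and each knows its own state. Guardian $i$ can measure $\rho_i^2$ at any time, with an error of magnitude at most a known $\eta\ge0$.

When $\eta=0$, a deterministic control law assigns admissible guardian motions $p_i[x]$, with fixed initial states, to each admissible target motion $x$. We call this assignment a *strategy*.

**Definition 2.** A strategy is *silent* if, for every $i$, every $T$ and all admissible $x,\tilde x$,

$$\|p_i[x]-\tilde x\|=\|p_i[x]-x\|\ \text{ on }[0,T]\quad\Longrightarrow\quad p_i[\tilde x]=p_i[x]\ \text{ on }[0,T].$$

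In words, a guardian that receives the same range record makes the same moves. Every causal feedback of a guardian's own range with unique closed-loop solutions has this property, because $p_i[x]$ also solves the closed loop driven by $\tilde x$. The feedback may be discontinuous, time-varying and of unlimited memory, and the team may agree on a plan beforehand. A lone range-only guardian is always silent.

By contrast, *communicating* guardians know each other's states and measurements.

**Problem 1.** Given $V>0$, determine which teams can guarantee a $(0,V)$-strike. For one guardian, determine the order of the smallest $r$ for which an $(r,V)$-strike can be guaranteed.

## 3 Estimator and Controller Design

In this section $N=2$, the guardians communicate, and $\mu>1$. Put $\varepsilon=\min\{\mu-1,1\}$. We use the AS form

$$p_1=c+b,\qquad p_2=c-b,\qquad \|\ddot c\|\le1+\varepsilon/2,\qquad \|\ddot b\|\le\varepsilon/2, \tag{3}$$

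which respects (1). The half-baseline $b$ does the sensing, and the midpoint $c$ does the chasing.

### 3.1 Range-based State Estimation

As in [1], subtracting the squared ranges gives

$$\rho_2^2-\rho_1^2=4b^\top(x-c). \tag{4}$$

A *$\delta$-fix* at time $t$ is a pair of estimates of $x(t)$ and $\dot x(t)$ with errors at most $\delta^2$ and $\delta$, respectively. For $\delta>0$ define

$$P=\frac{\delta}{4\sqrt d},\qquad \beta(\delta)=\frac{\varepsilon P^2}{40d^2},\qquad \delta_*=\Big(\frac{5120\,d^4\eta}{\varepsilon}\Big)^{1/4}.$$

A *$\delta$-scan* starts with $b$ at rest at $\beta'e_d$, where $0<\beta'\le4\beta$ and $\beta=\beta(\delta)$. It moves $b$ through the points $\beta e_1,\dots,\beta e_d$ twice, by $2d$ straight rest-to-rest moves of duration $P/d$ each. The ranges are measured at every stop. Between scans, $b$ rests.

**Lemma 1.** A $\delta$-scan lasts at most $\delta$ and can be flown with $\|\ddot b\|\le\varepsilon/2$. If $\delta\ge\delta_*$, it ends with a $\delta$-fix, wherever the target is.

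**Proof.** The duration is $2P\le\delta$. Each move has length at most $5\beta$, so a bang-bang profile needs acceleration at most $20\beta d^2/P^2=\varepsilon/2$.

When $b=\beta e_m$, identity (4) gives the coordinate $x_m$ with error at most $\eta/(2\beta)$. This is at most $P^2$ because $\delta\ge\delta_*$.

Each coordinate is read twice, at times $P$ apart. The difference quotient of the two readings is within $4P$ of $\dot x_m$ throughout the scan: the target's acceleration contributes at most $2P$, and so do the reading errors. Extrapolating the later reading to the end of the scan therefore has error at most $5P^2$. The vector errors are at most $4\sqrt d\,P=\delta$ and $5\sqrt d\,P^2\le\delta^2$. ∎

### 3.2 Anti-Synchronization Based Interception Control

Given $z_0,z_1\in\mathbb R^d$ and a duration $T$, the *steering cubic* is

$$z(t)=(1-3s^2+2s^3)z_0+Ts(1-s)^2z_1,\qquad s=t/T.$$

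It leads from $(z,\dot z)=(z_0,z_1)$ to $(0,0)$, and on $[0,T]$ it satisfies

$$\|z\|\le\|z_0\|+T\|z_1\|,\qquad \|\ddot z\|\le\frac{6\|z_0\|}{T^2}+\frac{4\|z_1\|}{T}. \tag{5}$$

Let $\nu\in\mathbb R^d$ be the desired relative velocity at impact, and let $t_f$ be the impact time, to be chosen later. The midpoint chases the virtual target

$$y(t)=x(t)+(t-t_f)\nu. \tag{6}$$

We have $\|\ddot y\|\le1$, and a fix of $x$ gives an equally accurate fix of $y$.

Choose an integer $n\ge268/\varepsilon$ and put $\alpha=1/n$. A *round of length $T$* uses the accuracy $\delta=\alpha^2T$ and the times $s_k=s_0+k\alpha T$, $k=0,\dots,n$. It starts with a $2\delta$-fix at $s_0$ and consists of three parts.

1. A $\delta$-scan ends at each of $s_1,\dots,s_n$. Write $(\hat y_k,\hat w_k)$ for the fix of $(y,\dot y)$ at $s_k$.
2. A guide $g$ starts from $g(s_0)=\hat y_0$ and $\dot g(s_0)=\hat w_0$. Its velocity is continuous, is affine on each $[s_k,s_{k+1}]$, and satisfies $\dot g(s_{k+1})=\hat w_k$.
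3. The midpoint follows $c=g+z$, where $z$ is the steering cubic of duration $T$ that starts from $(c-g,\dot c-\dot g)(s_0)$.

The law is causal, because the motion on $[s_k,s_{k+1}]$ uses only fixes obtained by time $s_k$.

### 3.3 Convergence Analysis

**Lemma 2.** Suppose that $\alpha^2T\ge\delta_*$ and that a round of length $T$ starts with

$$\|c-y\|\le16\alpha T^2,\qquad \|\dot c-\dot y\|\le6\alpha T. \tag{7}$$

Then $\|\ddot c\|\le1+\varepsilon/2$ and $\|c-y\|\le28\alpha T^2$ during the round. At its end, (7) holds with $T/2$ in place of $T$.

**Proof.** All velocity estimates in the round have error at most $2\delta$. Hence $\|\hat w_k-\hat w_{k-1}\|\le\alpha T+4\delta$, which gives $\|\ddot g\|\le1+4\alpha$.

At any time, $\dot g$ is a convex combination of estimates that are at most $2\alpha T$ old. Therefore

$$\|\dot g-\dot y\|\le2\alpha T+2\delta\le3\alpha T,\qquad \|g-y\|\le4\delta^2+3\alpha T^2\le4\alpha T^2. \tag{8}$$

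By (7), the cubic starts with $\|z_0\|\le17\alpha T^2$ and $\|z_1\|\le7\alpha T$. Then (5) gives $\|z\|\le24\alpha T^2$ and $\|\ddot z\|\le130\alpha$. Thus $\|\ddot c\|\le1+134\alpha\le1+\varepsilon/2$, and the bound on $\|c-y\|$ follows.

At the end of the round $(c,\dot c)=(g,\dot g)$, and (8) is exactly (7) for $T/2$. ∎

**Theorem 1.** Let $\mu>1$, $\eta\ge0$ and $\nu\in\mathbb R^d$. Two communicating guardians have an admissible control law with the following property. For all initial states, all admissible target motions and all measurement errors allowed by Assumption 1, there is a finite time $t_f$ at which

$$\rho_i(t_f)\le C\eta^{1/2},\qquad \|v_i(t_f)-\nu\|\le C\eta^{1/4},\qquad i=1,2.$$

The law uses no prior information on the target's state, and $C$ depends only on $d$ and $\mu$. In particular, the hit is exact when $\eta=0$. If $\nu=0$ and $\eta>0$, the bound on $\rho_i$ can be maintained for all $t\ge t_f$.

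**Proof.** Put $\delta_0=\max\{1,\delta_*\}$. While $c$ coasts, bring $b$ to rest at $\beta(\delta_0)e_d$ with $\|\ddot b\|\le\varepsilon/2$. Then perform one $\delta_0$-scan. It ends at a time $t_0$ with a fix $(\hat x,\hat w)$. Choose $T_0\ge\delta_0/\alpha^2$ so large that

$$\|c(t_0)-\hat x\|+\delta_0^2+2T_0\|\nu\|\le16\alpha T_0^2,\qquad \|\dot c(t_0)-\hat w\|+\delta_0+\|\nu\|\le6\alpha T_0.$$

Then (7) holds at $t_0$ with $T=T_0$, for every choice of $t_f\in[t_0,t_0+2T_0]$.

Run rounds of lengths $T_0,T_0/2,T_0/4,\dots$. From one scan to the next, $\delta$ decreases by at most a factor of two, so $\beta$ decreases by at most a factor of four. The starting conditions of the scans and of the rounds are therefore met. By Lemmas 1 and 2, the bounds (3) hold, and (7) holds at the start of every round, as long as $\alpha^2T\ge\delta_*$.

If $\eta=0$, use infinitely many rounds and set $t_f=t_0+2T_0$. At the ends of the rounds $\dot b=0$, while $b$, $c-y$ and $\dot c-\dot y$ tend to zero. By continuity and (6), $q_i(t_f)=0$ and $v_i(t_f)=\nu$.

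If $\eta>0$, put $T_*=\delta_*/\alpha^2$ and take $T_0/T_*$ to be a power of two. Let $t_f$ be the end of the round of length $T_*$. Then

$$\rho_i(t_f)\le4\alpha T_*^2+\beta(\delta_*),\qquad \|v_i(t_f)-\nu\|\le3\alpha T_*,$$

which are the stated bounds. For $\nu=0$, the last round can be repeated forever, and Lemma 2 gives $\rho_i\le28\alpha T_*^2+\beta(\delta_*)$. ∎

**Remark 1.** For $\eta>0$, only finitely many measurements are taken before $t_f$. For $\eta=0$, they accumulate only at $t_f$. Consecutive stops of a scan are orthogonal, so the guardians do not meet between the first scan and $t_f$.

## 4 Limits of Guardians Without Communication

From now on $\eta=0$, which only strengthens the negative results. Their proofs use target motions with one fixed initial state, so the guardians may be told that state.

When one guardian is under discussion, we drop its index and write

$$u=q/\rho,\qquad v_\perp=v-(u^\top v)u,\qquad \Lambda=\rho\|v_\perp\|.$$

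Thus $\Lambda/\|v\|$ is the distance from the origin to the line $\{q+sv:s\in\mathbb R\}$. In the lemmas, time $0$ denotes any instant up to which the target's motion has already been fixed.

### 4.1 Range-Preserving Maneuvers

The first lemma lets the target create angular momentum without being noticed.

**Lemma 3.** Consider one guardian of a silent strategy. Suppose that $\rho>0$ on $[0,t_1]$ when the target coasts on this interval. Let $L\ge0$ be Lipschitz with $L(0)=0$, and put $\theta(t)=\int_0^tL/\rho^2$. Assume that, along the coasting run,

$$\frac{|\dot L|}{\rho}+\mu\theta+\frac{2L\Lambda}{\rho^3}+\frac{L^2}{\rho^3}\le1. \tag{9}$$

Then the target has an admissible continuation on $[0,t_1]$ that leaves this guardian's motion and range unchanged, and for which

$$\tilde\Lambda(t_1)\ge L(t_1)\,|u(0)^\top u(t_1)|.$$

**Proof.** Take a unit vector $\xi\perp u(0)$ and put $J=\xi u(0)^\top-u(0)\xi^\top$. Then $J$ is skew-symmetric, $\|J\|=1$, and $\|Jw\|\ge|u(0)^\top w|$ for every $w$. The rotation $Q=e^{\theta J}$ satisfies $\|I-Q\|\le\theta$.

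With $p$ and $q$ taken from the coasting run, define

$$\tilde x=p-Qq.$$

Since $\theta(0)=\dot\theta(0)=0$, this motion has the same position and velocity as $x$ at time $0$. We now use $\ddot q=\ddot p$, $v=\dot\rho u+v_\perp$ and $\rho\ddot\theta+2\dot\rho\dot\theta=\dot L/\rho$ to obtain

$$\ddot{\tilde x}=(I-Q)\ddot p-Q\Big(\frac{\dot L}{\rho}Ju+2\dot\theta Jv_\perp+\dot\theta^2J^2q\Big).$$

By (9), $\|\ddot{\tilde x}\|\le1$. Moreover $\|p-\tilde x\|=\rho$, so Definition 2 shows that the guardian answers $\tilde x$ with the same motion $p$.

The new relative velocity is $Q(v+\dot\theta Jq)$, and $Jq\perp q$. Hence $\tilde\Lambda=\|\rho v_\perp+LJu\|$. Replacing $\xi$ by $-\xi$ changes the sign of $J$. For at least one of the two signs, $\tilde\Lambda(t_1)\ge L(t_1)\|Ju(t_1)\|$. ∎

The second lemma shows that enough angular momentum makes a miss inevitable.

**Lemma 4.** Suppose that at time $t$ we have $\rho>0$, $v\ne0$ and

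$$\Lambda\ge8\mu\rho^2/\|v\|. \tag{10}$$

Then, for all admissible continuations,

$$\rho(t+s)\ge4\mu\rho(t)^2/\|v(t)\|^2\qquad\text{for }0\le s\le\|v(t)\|/(4\mu).$$

**Proof.** Evaluate $\rho$ and $v$ at $t$, and put $D=\Lambda/\|v\|$. Then $8\mu\rho^2/\|v\|^2\le D\le\rho$.

For $s\le2\rho/\|v\|$, inequality (2) gives $\rho(t+s)\ge D-\mu s^2\ge D/2$. For $2\rho/\|v\|\le s\le\|v\|/(4\mu)$, it gives $\rho(t+s)\ge\frac34s\|v\|-\rho\ge\rho/2\ge D/2$. ∎

Combining the two lemmas gives a dodge that works on every sufficiently short time scale. Put $\gamma=1/(8\sqrt\mu)$.

**Lemma 5.** Consider one guardian of a silent strategy. Suppose that $\|v(0)\|=W$ and $\rho(0)=W\tau$, where $0<1000\mu^{3/2}\tau\le W$. Then the target's motion can be continued up to some time $t'\le(1-\gamma)\tau$ in such a way that, whatever happens after $t'$,

$$\rho(t)\ge\tau^2/25\qquad\text{for }0\le t\le W/(5\mu).$$

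**Proof.** Put $t_1=(1-\gamma)\tau$ and $\sigma=\tau-t$, so that $\sigma\ge\gamma\tau$ on $[0,t_1]$. Put also $\kappa=\mu\tau/(\gamma W)\le1/125$. By (2), every admissible continuation satisfies

$$0.99W\le\|v\|\le1.01W,\qquad \rho\ge W\sigma-\mu\tau^2\ge0.9W\sigma\qquad\text{on }[0,t_1]. \tag{11}$$

In particular, $\rho\ge\tau^2/25$ on $[0,t_1]$.

If (10) holds at some $t'\le t_1$, then Lemma 4 and (11) give

$$\rho\ge4\mu(0.9\gamma\tau/1.01)^2\ge\tau^2/25$$

from $t'$ until at least $W/(5\mu)$. So it suffices to achieve (10) by time $t_1$.

*Case 1: $q(0)^\top v(0)\ge0$.* Here $\|q(0)+tv(0)\|\ge W(\tau+t)/2$. Then (2) gives $\rho\ge W\tau/2$ for $t\le W/(4\mu)$, and we can take $t'=0$.

*Case 2: coasting achieves (10) by time $t_1$.* The target coasts until it does.

*Case 3: neither of the above.* Along the coasting run, $\Lambda<8\mu\rho^2/\|v\|$ on $[0,t_1]$. At time $0$ this gives $\|v_\perp\|<8\mu\tau$. The radial velocity is negative, so $\|v(0)+Wu(0)\|\le8\sqrt2\,\mu\tau$. Since $\|\ddot q\|\le\mu$ while the target coasts,

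$$\|q(t)-W\sigma u(0)\|\le12\mu\tau^2\le W\sigma/10.$$

Consequently $\rho\le1.1W\sigma$ and $u(0)^\top u\ge0.99$ on $[0,t_1]$.

Choose

$$L(t)=\frac{W\tau^2}{6}\min\Big\{1,\frac{2t}{\tau}\Big\}.$$

Its derivative vanishes once $\sigma<\tau/2$. Using (11) and $\gamma^{-2}=64\mu$, we bound the four terms of (9):

$$\frac{|\dot L|}{\rho}\le\frac{W\tau/3}{0.45W\tau}\le0.75,\qquad \mu\theta\le\frac{\mu W\tau^2/6}{0.81W^2\gamma\tau}\le0.3\kappa,$$

$$\frac{2L\Lambda}{\rho^3}\le\frac{16\mu L}{\|v\|\rho}\le3\kappa,\qquad \frac{L^2}{\rho^3}\le\frac{W^2\tau^4/36}{(0.9W\gamma\tau)^3}\le2.5\kappa.$$

Their sum is less than one. Lemma 3 gives a continuation with the same range and with $\tilde\Lambda(t_1)\ge0.165W\tau^2$.

This continuation also obeys (11). At $t_1$, the right side of (10) is therefore at most

$$\frac{8\mu(1.1W\gamma\tau)^2}{0.99W}<0.16W\tau^2.$$

So (10) holds at $t_1$. ∎

### 4.2 Impossibility of a Guaranteed Impact

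The target must dodge all guardians, which may attack together and may return after a miss.

**Theorem 2.** Consider a silent strategy for $N$ guardians, with any $\mu\ge1$, and let $V>0$. Choose $\tau$ such that

$$0<\tau\le\frac{V}{1500N\mu^{3/2}},\qquad \rho_i(0)\ge\tau\|v_i(0)\|\quad\text{for all }i.$$

Then there is an admissible target motion, with the given initial state, such that for all $i$ and all $t\ge0$,

$$\|v_i(t)\|\ge V\quad\Longrightarrow\quad\rho_i(t)\ge\frac{\tau^2}{25\,(256\mu)^{N-1}}. \tag{12}$$

In particular, if all initial ranges are positive, no silent strategy guarantees a $(0,V)$-strike.

**Proof.** Call an instant *clear* if $\rho_i\ge\tau\|v_i\|$ for every $i$ with $\|v_i\|\ge0.8V$. Time $0$ is clear.

Put $\Delta=V/(20\mu)$ and consider a window of length $\Delta$ that starts at a clear instant. We show that the target can enforce (12) on the window, and that the second half of the window then contains another clear instant.

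*Step 1: enforcing (12).* By (2), each $v_i$ varies by at most $V/10$ in the window. Guardians with relative speed below $0.8V$ at its start never reach $V$ in it and can be ignored. The others keep a relative speed of at least $0.7V$. Declare them *waiting*.

Put $\tau_k=(\gamma/2)^{k-1}\tau$. We proceed in stages $k=1,2,\dots$, and maintain the property that $\rho_i/\|v_i\|\ge\tau_k$ for all waiting guardians at the start of stage $k$. This holds for $k=1$ because the window starts at a clear instant.

In stage $k$, the target coasts until the window ends or some waiting guardian has $\rho_i/\|v_i\|=\tau_k$. In the second case, it applies Lemma 5 with $\tau_k$ to one such guardian, which then stops waiting. The lemma applies because $1000\mu^{3/2}\tau_k\le0.7V$. Since $0.7V/(5\mu)>\Delta$, this guardian stays at range at least $\tau_k^2/25$ for the rest of the window, regardless of later dodges.

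The other waiting guardians may notice the dodge and react to it. However, the derivation of (11) uses only (2), $\rho(0)\ge W\tau$ and $1000\mu^{3/2}\tau\le W$. So (11) applies to each of them, with $\tau_k$ and its own relative speed. Throughout the dodge they satisfy

$$\rho_j/\|v_j\|\ge0.9\gamma\tau_k/1.01\ge\tau_{k+1}.$$

This is the property required for the next stage.

There are at most $N$ dodges, after which the target coasts. A waiting guardian always has range at least $0.7V\tau_N\ge\tau_N^2/25$. A dodged guardian also has range at least $\tau_N^2/25$. Since $(\gamma/2)^2=1/(256\mu)$, this proves (12) on the window.

*Step 2: finding a clear instant.* Suppose that guardian $i$ has relative velocity $\bar v$ at some instant of the window, with $W=\|\bar v\|\ge0.8V$. Then $\|v_i-\bar v\|\le W/8$ throughout the window, so $\bar v^\top q_i/W$ increases at a rate of at least $7W/8$.

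The inequality $\rho_i<\tau\|v_i\|$ forces this quantity to have magnitude below $9\tau W/8$. It can therefore hold only on a set of times of measure less than $3\tau$. Hence the instants that are not clear have total measure at most $3N\tau<\Delta/2$.

*Step 3: iteration.* Keep the motion up to a clear instant in the second half of the window, and start a new window there. By Definition 2, this does not change the guardians' earlier motion. Each window advances time by at least $\Delta/2$, so the construction covers $[0,\infty)$. ∎

Now consider a team with a fixed undirected communication graph. Neighbors communicate, and a guardian has no other source of information than its own state and range.

**Corollary 1.** Let $\mu>0$ and $V>0$. With exact ranges and deterministic control, the team can guarantee a $(0,V)$-strike from every initial state if and only if $\mu>1$ and the graph has at least one edge.

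**Proof.** If both conditions hold, apply Theorem 1 to two neighbors, with $\|\nu\|=V$. If there is no edge and $\mu>1$, apply Theorem 2. If $\mu\le1$, start all vehicles at rest with $e_1^\top q_i>0$ for every $i$, and take $\ddot x=-e_1$. Then no $e_1^\top q_i$ ever decreases. ∎

**Remark 2.** For a given strategy, the motion in Theorem 2 is a fixed function of time. It is therefore a counterexample to any worst-case guarantee for a deterministic silent law. The theorem does not bound the success probability of a law with secret random inputs.

### 4.3 Performance of a Single Guardian

With a small advantage, one guardian fails in a stronger sense.

**Theorem 3.** Let $N=1$ and $\mu\le1.02$. Suppose that $\rho(0)>0$ and $\dot\rho(0)\ge0$. For every silent strategy there is an admissible target motion with

$$\rho(t)\ge\max\{0.04\rho(0),\,c_0t^2\}\qquad\text{for all }t\ge0,$$

where $c_0>0$ is an absolute constant.

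**Proof.** We may take $\mu=1.02$. We claim that, from any instant with $\rho=R>0$ and $\dot\rho\ge0$, the target can reach $\rho=1.01R$ within time $10.5\sqrt R$ while keeping $\rho\ge0.04R$. Scaling lengths by $R$ and times by $\sqrt R$ preserves (1), so let $R=1$ and call the instant $0$.

Consider coasting on $[0,1/2]$. Then $\rho\ge u(0)^\top q\ge1-0.51t^2\ge0.87$. Also $\ddot\rho=\|v_\perp\|^2/\rho+u^\top\ddot q\ge-1.02$, so $\dot\rho\ge-0.51$. If $\rho$ reaches $1.01$, the claim holds. Assume that it does not.

We first produce an instant in $[0,1/2]$ at which

$$\rho\ge0.87,\qquad \dot\rho\ge-0.51,\qquad \|v_\perp\|\ge0.24. \tag{13}$$

If coasting produces none, then $\|v_\perp\|<0.24$ throughout. Since $\|\dot u\|=\|v_\perp\|/\rho$, the vector $u$ turns by less than $0.14$ radians, and $u(0)^\top u(1/2)\ge0.99$. For $L=t/2$, the four terms of (9) are at most $0.58$, $0.09$, $0.16$ and $0.10$. Lemma 3 then gives a motion with the same range record and with

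$$\|\tilde v_\perp(1/2)\|\ge0.25\cdot0.99/1.01>0.24.$$

So (13) is achieved in either case.

At the instant of (13), define the unit vector

$$h=0.05u+\sqrt{1-0.05^2}\,\frac{v_\perp}{\|v_\perp\|}.$$

It satisfies $h^\top q\ge0.04$ and $h^\top v\ge0.21$. From then on the target uses $\ddot x=-h$, so that $h^\top\ddot q\ge-0.02$. After a further time $s$,

$$\rho\ge0.04+0.21s-0.01s^2.$$

The right side is at least $0.04$ on $[0,10]$ and equals $1.14$ at $s=10$. This proves the claim.

End the stage when $\rho$ first reaches $1.01R$. There $\dot\rho\ge0$, so the claim can be applied again. Stage $k$ starts at range $R_k=1.01^k\rho(0)$, keeps $\rho\ge0.04R_k$, and ends by time

$$10.5\sum_{j\le k}\sqrt{R_j}\le2200\sqrt{R_k}.$$

The stages cannot accumulate, because $R_k\to\infty$ and accelerations are bounded. The theorem follows with $c_0=0.04/2200^2$. ∎

We next show that the order of the bound in Theorem 2 is attained for $N=1$. Put

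$$\lambda=2\sqrt d/\mu,\qquad \mu_1=\max\{6720,\,224\sqrt d\}.$$

Write $p=c+b$, where $b$ now vanishes except during short probes.

**Lemma 6.** Suppose that, on an interval ending at $t$, the path $c$ is a known polynomial and bounds on $\|c-x\|$ and $\|\dot c-\dot x\|$ are known. For every $\iota>0$ there is a probe in this interval, starting and ending at rest at $b=0$ and with $\|\ddot b\|\le\mu/2$, that determines $x(t)$ with error at most $\lambda\rho(t)+\iota$.

**Proof.** For each $m=1,\dots,d$, apply $\ddot b=\pm(\mu/2)e_m$ with the signs $+,-,-,+$ on four consecutive intervals of length $2\ell$. This returns $b$ to rest at zero. Let the whole sequence end at $t$.

The function $f=\rho^2/2$ satisfies $\ddot f=\|v\|^2+q^\top(\ddot c+\ddot b-\ddot x)$. On each interval, its second difference quotient with step $\ell$ can be measured and is a weighted mean of $\ddot f$. For the first two intervals of coordinate $m$, these quotients are

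$$D^\pm=\|v(t)\|^2+q(t)^\top\ddot c(t)\pm\frac\mu2e_m^\top q(t)-q(t)^\top w^\pm+O(\ell),\qquad \|w^\pm\|\le1.$$

The constant in $O(\ell)$ is computable from the known data. So $(D^+-D^-)/\mu$ estimates $e_m^\top q(t)$ with error at most $2\rho(t)/\mu+O(\ell)$. Combine the coordinates and take $\ell$ small. ∎

**Theorem 4.** Let $\mu\ge\mu_1$ and $\nu\in\mathbb R^d$. One guardian with exact ranges has a strategy that, for every initial state and every admissible target motion, achieves at some finite time $t_f$

$$\rho(t_f)\le3\cdot10^6\,d\,\frac{\|\nu\|^2}{\mu^3},\qquad \|v(t_f)-\nu\|\le\frac{\|\nu\|}{3}.$$

For $\nu=0$, this is exact contact at zero relative speed.

**Proof.** Put $W=\|\nu\|$, and note that $\lambda\le1/112$.

The guardian first coasts for one time unit and learns that $\|v(0)\|\le\rho(0)+\rho(1)+1/2$. Together with (1), this supplies the bounds required in Lemma 6. It also lets the guardian choose $t_f\ge\max\{4,W\}$ so large that, if $c$ keeps coasting,

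$$\|c-x\|\le t_f^2,\qquad \|\dot c-\dot x\|\le t_f\qquad\text{on }[0,3t_f/4]. \tag{14}$$

Define $y$ by (6), and put

$$\tau_j=2^{-j}t_f,\qquad t_j=t_f-\tau_j,\qquad E_j=\tau_j^2+\lambda W\tau_j,\qquad \tau_*=6720\lambda W/\mu.$$

Then $E_{j-1}\le4E_j$ and $\tau_*\le\lambda W\le\tau_2$. The point $c$ coasts until $t_2$. A probe with $\iota=E_j/2$ ends at each $t_j$, $j\ge1$, that is used below.

For $j\ge2$ we maintain the invariant

$$\|c-y\|\le56E_j,\qquad \|\dot c-\dot y\|\le24E_j/\tau_j\qquad\text{at }t_j. \tag{15}$$

It holds for $j=2$ by (14). It implies $\rho(t_j)\le56E_j+W\tau_j$, so the probe at $t_j$ has error at most $2E_j$. By (14), the same error bound holds for $j=1$.

Let $g_j$ be the affine function through the estimates of $y$ at $t_{j-1}$ and $t_j$. These times are $\tau_j$ apart, and the two errors sum to at most $10E_j$. Hence on $[t_j,t_f]$,

$$\|\dot g_j-\dot y\|\le\frac{10E_j}{\tau_j}+2\tau_j\le\frac{12E_j}{\tau_j},\qquad \|g_j-y\|\le14E_j. \tag{16}$$

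If $\tau_j\ge\tau_*$, set $c=g_j+z$ on $[t_j,t_{j+1}]$, where $z$ is the steering cubic of duration $\tau_j/2$. Its initial data have norms at most $58E_j$ and $36E_j/\tau_j$. By (5),

$$\|\ddot c\|\le1680\,\frac{E_j}{\tau_j^2}=1680\Big(1+\frac{\lambda W}{\tau_j}\Big)\le\frac\mu2.$$

So $p=c+b$ is admissible, and (16) gives (15) for $j+1$.

If $W=0$, the construction runs for all $j$. Then (15) and continuity give $q(t_f)=v(t_f)=0$.

If $W>0$, let $K$ be the last index with $\tau_K\ge\tau_*$. After $t_{K+1}$, the guardian coasts along $g_K$. Since $\tau_K<2\tau_*\le2\lambda W$, we have $E_K/\tau_K\le3\lambda W$. Therefore (16) gives

$$\|v(t_f)-\nu\|\le36\lambda W\le W/3,\qquad \rho(t_f)\le84\lambda W\tau_*\le3\cdot10^6\,dW^2/\mu^3.\qquad∎$$

**Corollary 2.** Let one guardian with exact ranges start at rest relative to the target. For $V>0$, let $r_*(V)$ be the infimum of the radii $r$ for which it can guarantee an $(r,V)$-strike. If $\mu\ge\mu_1$, then

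$$10^{-8}\,\frac{V^2}{\mu^3}\le r_*(V)\le10^7\,d\,\frac{V^2}{\mu^3}.$$

The lower bound holds for every $\mu\ge1$.

**Proof.** For the lower bound, apply Theorem 2 with $N=1$ and $\tau=V/(1500\mu^{3/2})$. For the upper bound, apply Theorem 4 with $\|\nu\|=3V/2$. ∎

**Remark 3.** The constants have not been optimized, and the content of Corollary 2 is in the exponents. With physical acceleration bounds $a_T$ for the target and $a_G$ for the guardian, the optimal miss is of order $V^2a_T^2/a_G^3$.

The exponent has a simple informal reading. The target can hide a bearing error of order $1/\mu$. At time-to-go $s$, this is a lateral error of order $Vs/\mu$, while the guardian can correct only about $\mu s^2$. The two are equal at $s=V/\mu^2$.

## 5 Conclusions

For deterministic range-only guardians with bounded acceleration and exact measurements, a guaranteed impact from every initial state requires exactly two things: an acceleration advantage and one communication link. The two-guardian architecture of [1] is therefore minimal for this task, in every dimension $d\ge2$. A single guardian with a large advantage must trade miss distance against impact speed, and one with a small advantage loses the target altogether.

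Three questions remain open. The critical ratio at which one guardian can guarantee contact from relative rest lies in $[1.02,\mu_1]$, but its value is not determined here. The dependence on $N$ in (12) may not be sharp. Secretly randomized laws need a separate analysis.

## References

[1] F. Liu, S. Yuan, T.-M. Nguyen, W. Meng, and L. Xie. Aerial target encirclement and interception with noisy range observations. arXiv:2508.08046, 2025.

[2] F. Liu et al. Autonomous 3D moving target encirclement and interception with range measurement. arXiv:2506.13106, 2025.

[3] I. Shames, S. Dasgupta, B. Fidan, and B. D. O. Anderson. Circumnavigation using distance measurements under slow drift. *IEEE Transactions on Automatic Control*, 57(4), 2012.

[4] A. S. Matveev, H. Teimoori, and A. V. Savkin. Range-only measurements based target following for wheeled mobile robots. *Automatica*, 47(1), 2011.

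[5] S. D. Bopardikar, F. Bullo, and J. P. Hespanha. A pursuit game with range-only measurements. In *IEEE Conference on Decision and Control*, 2008.

[6] S. Y. Hayoun and T. Shima. Necessary conditions for "hit-to-kill" in missile interception engagements. *Journal of Guidance, Control, and Dynamics*, doi:10.2514/1.G003052.

[7] G. Rote. Pursuit-evasion with imprecise target location. In *ACM-SIAM Symposium on Discrete Algorithms*, 2003.

[8] K. Klein and S. Suri. Trackability with imprecise localization. arXiv:1312.6573, 2013.

[9] L. S. Pontryagin. Linear differential games I. *Soviet Mathematics Doklady*, 8, 1967.

[10] N. N. Krasovskii and A. I. Subbotin. *Game-Theoretical Control Problems*. Springer, 1988.

[11] T. L. Song. Observability of target tracking with range-only measurements. *IEEE Journal of Oceanic Engineering*, 24(3), 1999.

[12] F. L. Chernous'ko. A problem of evasion from many pursuers. *Journal of Applied Mathematics and Mechanics*, 40(1), 1976.
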